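\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Serv}[1]{\mathrm{Serv}^{(#1)}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\type}{type}

\title{A Short Proof of the Optimal Sub-Packetization and Access Number\\
of Linear Capacity-Achieving MDS Coded PIR\\ with Fixed Answer Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $M\geq2$ records are stored on $N$ non-colluding servers by an $[N,K]$ MDS code, where $N>K\geq1$, and let $n=N/\gcd(N,K)$. In 2017, Xu and Zhang showed that among linear capacity-achieving private information retrieval (PIR) schemes with fixed answer lengths, the least sub-packetization is $Kn^{M-1}$ and the least access number is $MKn^{M-1}$. We give a short, self-contained proof of their theorem. Both lower bounds follow from one rank inequality. The matching scheme deals its sums to the servers cyclically, forwards for sums of an odd number of records and backwards for sums of an even number. This one rule covers all parameters and leaves no recurrence to solve. It also makes the answer lengths of any two servers differ by at most one.
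\end{abstract}

\section{Introduction}\label{sec1}

In private information retrieval (PIR), introduced by Chor et al.~\cite{CGKS}, a user obtains one of $M$ records from $N$ servers while hiding from each server which record it is. For long records the main cost is the download. The \emph{rate} of a scheme is the record size divided by the download size, and the \emph{capacity} is the best possible rate. The cost of implementing a scheme also depends on its \emph{sub-packetization} $L$, the number of symbols into which a record is cut, and on its \emph{access number} $\omega$, the number of stored symbols that the servers read. Two storage models are relevant here.

\emph{Replication-based PIR:} Sun and Jafar found the capacity with a scheme having $L=N^M$~\cite{SJ}. They then showed that $N^{M-1}$ is the least record length at which the worst-case download meets the capacity~\cite{SJlength}. Zhang and Xu~\cite{ZX} extended this to linear schemes with colluding servers.

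\emph{Coded PIR:} For records stored by an $[N,K]$ MDS code, Banawan and Ulukus~\cite{BU} found the capacity with a scheme having $L=KN^M$. Xu and Zhang~\cite{XZ} proved that the optimal values for linear capacity-achieving schemes with fixed answer lengths are $L=Kn^{M-1}$ and $\omega=MKn^{M-1}$, where $n=N/\gcd(N,K)$, $M\geq2$ and $N>K\geq1$.

If answer lengths may vary with the query and only the expected download is counted, then $L=N-1$ suffices for replicated servers~\cite{TSC} and $L=\mathrm{lcm}(K,N-K)$ suffices for coded servers~\cite{ZTSL,ZYQT}. These later schemes belong to a different model and do not reprove the theorem of~\cite{XZ}. The only earlier proof of the full theorem that we know is the original one. We give a simpler proof, in the same model and for the same parameters. It has three parts.

\begin{enumerate}
\item \emph{The bound $L\geq Kn^{M-1}$.} We use one inequality, proved by rank--nullity, and read off the denominator of one fraction. This replaces the entropy identities, Han's inequality, the vectorization and the four-step divisibility argument of~\cite{XZ}.
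\item \emph{The bound $\omega\geq MKn^{M-1}$.} The same inequality, applied to single records, gives $\omega\geq ML$.
\item \emph{A scheme attaining both bounds.} This is the main simplification. The construction in~\cite{XZ} splits the servers into two groups, solves coupled recurrences for the numbers of sums in each group, and needs different placements and initial values for $N\geq2K$ and $N<2K$. We replace all of this by the fact that $Nt$ consecutive integers contain each residue modulo $N$ exactly $t$ times.
\end{enumerate}

Several ingredients are inherited. Classifying sums by type, cancelling interference with side information, and hiding indices by random permutations are due to~\cite{SJ}. Collecting each interference sum from $K$ servers is due to~\cite{BU}. The totals $t_\Lambda$ and condition (D3) of Section~\ref{sec5} occur in~\cite{XZ}, as does cyclic placement inside a group of servers. What we add is a single cyclic placement over all servers whose direction alternates. Our Lemma~\ref{lem:rank} is a rank form of the induction step in the converses of~\cite{SJ,BU}. The equality of the servers' interference ranks, which we derive from it, appears in~\cite{XZ} and, for each query realization, in~\cite[Lemma~5]{ZYQT}. The denominator argument for $K=1$ is in~\cite{SJlength}.

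Section~\ref{sec2} gives the model and the rank inequality. Sections~\ref{sec3} and~\ref{sec4} prove the two lower bounds, and Section~\ref{sec5} builds the scheme.

\section{Preliminaries}\label{sec2}

\subsection{Notation and the PIR model}

We use the model of~\cite{XZ}. Throughout, $M\geq2$, $N>K\geq1$ and $[m]=\{1,\dots,m\}$. Write $K/N=k/n$ in lowest terms, so that $n=N/\gcd(N,K)$, and put
\[
\sigma_m=1+\frac KN+\dots+\Big(\frac KN\Big)^{m-1}.
\]
Thus $\sigma_0=0$ and $\sigma_m=1+\frac KN\sigma_{m-1}$. Entropies are to base $q$.

The records $W_1,\dots,W_M\in\F^{K\times\tilde L}$ are independent and uniform. We are given vectors $g_1,\dots,g_N\in\F^K$, any $K$ of which are linearly independent. The server $\Serv{i}$ stores the rows $C^{(i)}_j=g_i^{\top}W_j$ for $j\in[M]$. The MDS property says that
\begin{equation}\label{eq:mds}
v\mapsto(g_i^{\top}v)_{i\in\Gamma}\quad\text{is a bijection of $\F^K$ for every $K$-subset $\Gamma\subseteq[N]$.}
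\end{equation}

\begin{definition}[Linear scheme with fixed answer lengths]\label{def:scheme}
To retrieve $W_\theta$, the user sends $\Serv{i}$ a query $Q^{(i)}_\theta=(Q^{(i)}_{\theta,j})_{j\in[M]}$ consisting of $\tilde L\times\gamma_i$ matrices over $\F$. The tuple of all $N$ queries is random and independent of the records. A \emph{realization} is a value of this tuple that has positive probability. The server answers
\[
A^{(i)}_\theta=\sum_{j=1}^M C^{(i)}_jQ^{(i)}_{\theta,j}\in\F^{\gamma_i}.
\]
Two conditions are required.
\begin{itemize}
\item \emph{Correctness:} in every realization, the $N$ answers determine $W_\theta$.
\item \emph{Privacy:} for each $i$, the distribution of $Q^{(i)}_\theta$ does not depend on $\theta$.
\end{itemize}
\end{definition}

Since the records are uniform and independent of the queries, these conditions are equivalent to the entropic ones in~\cite{XZ}. From now on, ``linear scheme'' refers to Definition~\ref{def:scheme}.

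\begin{definition}[Download, sub-packetization and access number]
The sub-packetization is $L=K\tilde L$. The download size is $D=\sum_iH(A^{(i)}_\theta)$, which by privacy does not depend on $\theta$, and the rate is $L/D$. The access number $\omega$ is the total number of nonzero rows in the $NM$ matrices $Q^{(i)}_{\theta,j}$, maximized over $\theta$ and over realizations.
\end{definition}

\subsection{Capacity and a rank inequality}

The capacity of coded PIR is $1/\sigma_M$~\cite{BU}, so a scheme is called \emph{capacity-achieving} if $D=L\sigma_M$. We use that result only to explain the name.

For $\Lambda\subseteq[M]$, let $r^{(i)}_\theta(\Lambda)$ be the rank of the matrix obtained by stacking the blocks $Q^{(i)}_{\theta,j}$, $j\in\Lambda$. This is the dimension of the space over which the answer of $\Serv{i}$ ranges when the query is fixed and the records outside $\Lambda$ are zero.

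\begin{lemma}\label{lem:rank}
In a linear scheme, let $\theta\in\Lambda\subseteq[M]$ and let $\Gamma$ be a $K$-subset of $[N]$. Then in every realization
\begin{equation}\label{eq:rank}
\sum_{i=1}^N r^{(i)}_\theta(\Lambda)\;\geq\;L+\sum_{i\in\Gamma}r^{(i)}_\theta(\Lambda\setminus\{\theta\}).
\end{equation}
\end{lemma}

\begin{proof}
Fix the queries and set the records outside $\Lambda$ to zero. Let $T$ be the linear map from $(W_j)_{j\in\Lambda}$ to the $N$ answers, and let $T_0$ be its restriction to the subspace $W_\theta=0$. The left side of~\eqref{eq:rank} is at least $\rank T$. By correctness, zero answers force $W_\theta=0$. Hence $T$ and $T_0$ have the same kernel, and $\rank T=L+\rank T_0$. By~\eqref{eq:mds}, the rows $C^{(i)}_j$ with $i\in\Gamma$ and $j\in\Lambda\setminus\{\theta\}$ can be prescribed freely. So the answers of the servers in $\Gamma$ range over the product of their individual ranges, and $\rank T_0\geq\sum_{i\in\Gamma}r^{(i)}_\theta(\Lambda\setminus\{\theta\})$.
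\end{proof}

By privacy, $f(\Lambda)=\sum_i\E\,r^{(i)}_\theta(\Lambda)$ is the same for all $\theta\in[M]$. Averaging~\eqref{eq:rank} over the queries and over $\Gamma$ gives $f(\Lambda)\geq L+\frac KNf(\Lambda\setminus\{\theta\})$ for $\theta\in\Lambda$. Since $f(\emptyset)=0$, induction yields
\begin{equation}\label{eq:f}
f(\Lambda)\geq L\sigma_{|\Lambda|}\qquad\text{for all }\Lambda\subseteq[M].
\end{equation}

\section{The Lower Bound on Sub-Packetization}\label{sec3}

\begin{theorem}\label{thm:L}
Let $M\geq2$ and $N>K\geq1$. In every linear capacity-achieving scheme with fixed answer lengths, $Kn^{M-1}$ divides $L$. In particular, $L\geq Kn^{M-1}$.
\end{theorem}

\begin{proof}
Fix $\theta$. Given its query, the answer of $\Serv{i}$ is uniform on a space of dimension $r^{(i)}_\theta([M])$. By~\eqref{eq:f},
\[
D=\sum_iH(A^{(i)}_\theta)\geq\sum_iH(A^{(i)}_\theta\mid Q^{(i)}_\theta)=f([M])\geq L\sigma_M=D.
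\]
So each answer is independent of its query, and the space on which it is uniform does not depend on the realization. Hence $\sum_ir^{(i)}_\theta([M])=D$ in every realization.

Put $x_i=r^{(i)}_\theta([M]\setminus\{\theta\})$, and let $\Gamma$ index the $K$ largest of these integers. By Lemma~\ref{lem:rank},
\begin{equation}\label{eq:squeeze}
\frac1N\sum_{i=1}^Nx_i\;\leq\;\frac1K\sum_{i\in\Gamma}x_i\;\leq\;\frac{D-L}{K}=\frac{L\sigma_{M-1}}{N}.
\end{equation}
By~\eqref{eq:f}, the expectation of the leftmost term is at least $L\sigma_{M-1}/N$. So equality holds throughout, in every realization. Since $K<N$, equality in the first step forces all the $x_i$ to be equal. Therefore
\[
x_1=\frac{L\sigma_{M-1}}{N}=\tilde L\cdot\frac{kn^{M-2}+k^2n^{M-3}+\dots+k^{M-1}}{n^{M-1}}
\]
is an integer. The last numerator is congruent to $k^{M-1}$ modulo $n$, so it is coprime to $n$. Thus $n^{M-1}$ divides $\tilde L$.
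\end{proof}

\section{The Lower Bound on Access Number}\label{sec4}

\begin{theorem}\label{thm:w}
Let $M\geq2$ and $N>K\geq1$. Every linear scheme with fixed answer lengths has $\omega\geq ML$. If it is capacity-achieving, then $\omega\geq MKn^{M-1}$.
\end{theorem}

\begin{proof}
The number of nonzero rows of a matrix is at least its rank. Taking expectations and using~\eqref{eq:f}, we get $\omega\geq\sum_{j=1}^Mf(\{j\})\geq ML$. Now apply Theorem~\ref{thm:L}.
\end{proof}

\begin{remark}
At capacity, the bound also holds in each single realization. We showed that $r^{(i)}_\theta(\Lambda)$ always equals $L\sigma_{|\Lambda|}/N$ for $\Lambda=[M]\setminus\{\theta\}$. By privacy, this remains true for that $\Lambda$ whichever record is requested. So step~\eqref{eq:squeeze} can be repeated with $\Lambda$ in place of $[M]$ and $L\sigma_{|\Lambda|}$ in place of $D$, and so on down to singletons. Hence every block $Q^{(i)}_{\theta,j}$ has rank $L/N$.
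\end{remark}

\section{A General Scheme with $L=Kn^{M-1}$ and $\omega=MKn^{M-1}$}\label{sec5}

We start with two examples, whose parameters are taken from~\cite{XZ} for comparison. The general proof does not depend on them.

\subsection{Examples}

The user wants $W_1$. Let $a_s$, $b_s$, $c_s$ be the columns of $W_1$, $W_2$, $W_3$, with each record's columns numbered in a private random order. An entry $v$ under $\Serv{i}$ stands for the downloaded symbol $g_i^\top v$.

\begin{example}
Let $M=2$, $N=5$, $K=2$, so that $L=10$. Single columns are dealt forwards, to the pairs of servers $(1,2),(3,4)$. The columns $a_3,a_4,a_5$, which occur in sums of two terms, are dealt backwards, to $(5,4),(3,2),(1,5)$.
\[
\begin{array}{|c|c|c|c|c|}\hline
\Serv1&\Serv2&\Serv3&\Serv4&\Serv5\\\hline
a_1,\ b_1&a_1,\ b_1&a_2,\ b_2&a_2,\ b_2&\\\hline
a_5+b_2&a_4+b_2&a_4+b_1&a_3+b_1&a_3+b_1,\ a_5+b_2\\\hline
\end{array}
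\]
Each server has exactly one sum for each of $b_1,b_2$ that it missed in the first row. The user decodes $b_1,b_2$, cancels them, and decodes every $a_s$ from two servers. Here $D=14=L\sigma_2$ and $\omega=20$.
\end{example}

\begin{example}
Let $M=3$, $N=3$, $K=2$, so that $L=18$. We deal to $(1,2),(3,1),(2,3),(1,2)$ for single columns, to $(3,2),(1,3)$ for sums of two terms, and to $(1,2)$ for sums of three terms.
\[
\begin{array}{|c|c|c|}\hline
\Serv1&\Serv2&\Serv3\\\hline
a_1,\ a_2,\ a_4&a_1,\ a_3,\ a_4&a_2,\ a_3\\
b_1,\ b_2,\ b_4&b_1,\ b_3,\ b_4&b_2,\ b_3\\
c_1,\ c_2,\ c_4&c_1,\ c_3,\ c_4&c_2,\ c_3\\\hline
a_6+b_3&a_5+b_2&a_5+b_1,\ a_6+b_4\\
a_8+c_3&a_7+c_2&a_7+c_1,\ a_8+c_4\\
b_6+c_6&b_5+c_5&b_5+c_5,\ b_6+c_6\\\hline
a_9+b_5+c_5&a_9+b_6+c_6&\\\hline
\end{array}
\]
Here $D=38=L\sigma_3$ and $\omega=54$.
\end{example}

\subsection{Description of the general scheme}

The scheme uses a public finite set of \emph{cards}, which does not depend on $\theta$. Each card $e$ has a \emph{type}, a nonempty set $\type(e)\subseteq[M]$. Each server \emph{holds} some cards and \emph{misses} the others. In Section~\ref{sec:deal} we arrange the following.
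\begin{itemize}
\item[(D1)] Each card is held by exactly $K$ servers.
\item[(D2)] Each $j\in[M]$ lies in the type of exactly $n^{M-1}$ cards.
\item[(D3)] For $\emptyset\neq\Lambda\subseteq[M]$ and $j\in[M]\setminus\Lambda$, each server holds as many cards of type $\Lambda\cup\{j\}$ as it misses cards of type $\Lambda$.
\end{itemize}

Set $\tilde L=n^{M-1}$. For each $j$ independently, the user picks a uniformly random bijection $\pi_j$ from the cards whose type contains $j$ to $[\tilde L]$, as (D2) allows. Let $u_{j,e}$ be column number $\pi_j(e)$ of $W_j$, and put
\[
v_e=\sum_{j\in\type(e)}u_{j,e}.
\]

Suppose the user wants $W_\theta$. Call a card \emph{mixed} if its type is $\Lambda\cup\{\theta\}$ with $\emptyset\neq\Lambda\subseteq[M]\setminus\{\theta\}$. By (D3), we can fix a map $\phi_i$, independent of the $\pi_j$, that for each such $\Lambda$ sends the cards of type $\Lambda\cup\{\theta\}$ held by $\Serv{i}$ bijectively to the cards of type $\Lambda$ that it misses. The user asks $\Serv{i}$ for one symbol per card $e$ that it holds, in a fixed public order:
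\begin{equation}\label{eq:scheme}
\begin{cases}
g_i^\top\big(u_{\theta,e}+v_{\phi_i(e)}\big)&\text{if $e$ is mixed},\\[2pt]
g_i^\top v_e&\text{otherwise}.
\end{cases}
\end{equation}
In both cases this is a sum of stored symbols, one from each record in $\type(e)$. The query consists of the $0/1$ matrices that describe these sums.

\subsection{Parameters in the scheme}\label{sec:deal}

For nonempty $\Lambda\subseteq[M]$, put
\[
t_\Lambda=(n-k)^{|\Lambda|-1}k^{M-|\Lambda|},\qquad
P_\Lambda=\begin{cases}
\{1,2,\dots,Kt_\Lambda\}&\text{if $|\Lambda|$ is odd},\\
\{0,-1,\dots,1-Kt_\Lambda\}&\text{if $|\Lambda|$ is even}.
\end{cases}
\]
Cut $P_\Lambda$ into $t_\Lambda$ blocks of $K$ consecutive integers, and create one card of type $\Lambda$ for each block. The server $\Serv{i}$ holds the card if the block contains an integer congruent to $i$ modulo $N$.

\begin{lemma}\label{lem:deal}
These cards satisfy \textup{(D1)--(D3)}.
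\end{lemma}

\begin{proof}
The $K$ integers in a block are distinct modulo $N$, which gives (D1). The binomial theorem gives (D2), since $\sum_{\Lambda\ni j}t_\Lambda=((n-k)+k)^{M-1}$.

For (D3), the sizes of $\Lambda$ and $\Lambda\cup\{j\}$ have opposite parity. So $P_\Lambda$ and $P_{\Lambda\cup\{j\}}$ are disjoint, and their union is an interval of
\[
Kt_\Lambda+Kt_{\Lambda\cup\{j\}}=Kt_\Lambda+(N-K)t_\Lambda=Nt_\Lambda
\]
integers. Each residue modulo $N$ occurs in it $t_\Lambda$ times, so each server holds $t_\Lambda$ cards of the two types together. As there are $t_\Lambda$ cards of type $\Lambda$ in all, (D3) follows.
\end{proof}

\subsection{Properties of the scheme}

\begin{theorem}\label{thm:scheme}
Let $M\geq2$ and $N>K\geq1$. For every linear $[N,K]$ MDS storage code over any finite field, \eqref{eq:scheme} is a linear capacity-achieving scheme with fixed answer lengths, $L=Kn^{M-1}$ and $\omega=MKn^{M-1}$.
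\end{theorem}

\begin{proof}
\emph{Correctness.} If $\theta\notin\type(e)$, the $K$ holders of $e$ return $g_i^\top v_e$, so the user learns $v_e$ by~\eqref{eq:mds}. The user can therefore cancel every term $g_i^\top v_{\phi_i(e)}$ in~\eqref{eq:scheme}. For each card $e$ with $\theta\in\type(e)$, this leaves $g_i^\top u_{\theta,e}$ from its $K$ holders, which determines $u_{\theta,e}$. These are all the columns of $W_\theta$.

\emph{Privacy.} Fix $i$. Let $E_{i,j}$ be the set of cards held by $\Serv{i}$ whose type contains $j$. This set does not depend on $\theta$. The matrix $Q^{(i)}_{\theta,j}$ records which column of $W_j$ is used for each $e\in E_{i,j}$. That column has number $\pi_j(\lambda(e))$, where $\lambda(e)=\phi_i(e)$ if $e$ is mixed and $j\neq\theta$, and $\lambda(e)=e$ otherwise. The map $\lambda$ is injective, because $\phi_i$ is injective and takes held cards to missed cards. So $\pi_j\circ\lambda$ is a uniformly random injection $E_{i,j}\to[\tilde L]$, independently for each $j$, whatever $\theta$ is.

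\emph{Access number.} By the same injectivity, $Q^{(i)}_{\theta,j}$ has $|E_{i,j}|$ nonzero rows. By (D1) and (D2), $\omega=\sum_{i,j}|E_{i,j}|=MKn^{M-1}$.

\emph{Rate.} The symbols returned by one server are sums over disjoint nonempty sets of its stored symbols, so they are independent and uniform. Thus $D$ is the number of downloaded symbols, which is $K$ per card:
\[
D=K\sum_{\Lambda\neq\emptyset}t_\Lambda=K\,\frac{n^M-k^M}{n-k}=L\sigma_M.\qedhere
\]
\end{proof}

\begin{remark}
The answer lengths differ by at most one. Indeed, apply (D3) with $j=1$. It shows that $\gamma_i$ equals $\sum_{\emptyset\neq\Lambda\subseteq[M]\setminus\{1\}}t_\Lambda$ plus the number of integers congruent to $i$ modulo $N$ in the interval $P_{\{1\}}$. In the first example the lengths are $3,3,3,3,2$, whereas those in~\cite{XZ} are $2,2,2,4,4$.
\end{remark}

Theorems~\ref{thm:L}, \ref{thm:w} and~\ref{thm:scheme} together give the theorem of Xu and Zhang.

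\begin{corollary}[\cite{XZ}]
Let $M\geq2$, $N>K\geq1$ and $n=N/\gcd(N,K)$. Among linear capacity-achieving PIR schemes with fixed answer lengths for $[N,K]$ MDS coded non-colluding servers, the least sub-packetization is $Kn^{M-1}$ and the least access number is $MKn^{M-1}$. One scheme attains both.
\end{corollary}

\section{Conclusions}\label{sec6}

We have reproved the optimal sub-packetization and access number of linear capacity-achieving coded PIR with fixed answer lengths. The lower bounds rest on Lemma~\ref{lem:rank}. At capacity it forces the interference at each server to have dimension $L\sigma_{M-1}/N$, and this number must be an integer. The construction rests on Lemma~\ref{lem:deal}. When types of consecutive sizes are dealt in opposite directions, each server receives exactly as many mixed sums as there are interference sums that it has missed.

\end{document}
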